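# Estimating Corpus Size via Queries and Random Documents: The Birthday Exponent Is Optimal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many uniformly random documents and how many top-$k$ queries are needed to estimate the size $N$ of a corpus when the engine reports no hit counts. With $S$ random documents and $Q$ queries, capture–recapture needs $S(S+kQ)$ to be about $N$. We prove that, in the worst case over corpora and rankings, no method improves this exponent. For any fixed $\eta>0$, if $S(S+kQ)\le N^{1-\eta}$, then no algorithm can even tell about $N$ documents from about $N^{100}$. This holds for conjunctive queries over a vocabulary of $O_\eta(\log N)$ terms, and for polynomial-size Boolean queries of bounded depth over a polylogarithmic vocabulary.

Two algorithms show that the bound is tight. Range queries attain the trade-off even with a biased sampler, provided every document gets a constant fraction of its uniform share. With a uniform sampler and at most $C\log N$ terms, about $N^{1/2-\Omega(1/C)}$ samples and queries suffice, so the vocabulary in the lower bound must depend on $\eta$.

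**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]; F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** Corpus Size, Random Sampling, Lower Bounds

## 1. INTRODUCTION

An outsider measuring a search engine has two possible sources of evidence. Queries can be aimed anywhere, but they show only what the engine ranks first. Random documents are representative, but they cannot be aimed, and on their own they reveal the corpus size $N$ only when they begin to repeat, after about $\sqrt N$ draws.

Broder et al. [6] combined the two. They count the documents that match a pool of queries, and use random documents to find what fraction of the corpus these are. The method is cheap when the pool covers much of the corpus and its estimator has small variance. They also use the random documents to improve the pool, by removing its heaviest queries.

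Their work raises a basic question. Can random documents always guide the queries well enough to make counting cheap? For neighboring problems, combining two kinds of access lowers the exponent from $1/2$ to $1/3$ [15, 4], and richer queries lower it to $1/4$ or $1/5$ [3]. We show that for corpus size the exponent stays at $1/2$.

### 1.1 Why the question matters

Much effort has gone into drawing uniform documents from a search engine [1, 5]. For relative sizes this is enough: if two corpora have a substantial overlap, a few uniform documents and membership tests give their ratio [5]. Our result says that absolute size remains expensive after the sampling problem is completely solved. Any method with a better exponent must rely on an assumption about the corpus or its ranking.

The question also arises outside search. Approximate counting reduces to sampling when one can sample from every subproblem [13]. Here one can sample from the whole problem only, and can search every subproblem. Estimating the size of a backtrack tree [14] with the help of random leaves is a special case.

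### 1.2 Our methods and results

A *document* is a subset of a known vocabulary of $m$ terms, written as a point of $\{0,1\}^m$. A *corpus* $D$ is a nonempty set of documents with a fixed, unknown ranking. A *query* is a Boolean function of the document. The engine returns the $k\ge2$ highest-ranked matches in full (all matches, if there are fewer) and says whether there are more.

A *conjunctive query* requires some terms and forbids others. A *depth-$d$ query* is a formula with $d$ layers of AND and OR gates, of unbounded fan-in, over terms and their negations. A *range query* asks for an interval in lexicographic order. Such an interval is a disjoint union of at most $2m$ prefixes, so a range query is a depth-2 query, and it can also be replaced by $2m$ conjunctive queries. Algorithms may be adaptive and randomized. Logarithms are to base 2.

#### 1.2.1 The lower bound

THEOREM 1. *For all $\eta\in(0,1)$, $B\ge2$ and $d\ge1$ there is a constant $C$ with the following property. Let $N\le N'\le N^B$, let $S\ge1$, and suppose*
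$$S(S+kQ)\le N^{1-\eta}.$$
*Assume that either*

*(a) queries are conjunctive and $m\ge C\log N$, or*

*(b) queries have depth $d$ and at most $N^B$ gates, and $m\ge(\log N)^C$.*

*Then there are two distributions on ranked corpora, of sizes $(1+o(1))N$ and $(1+o(1))N'$, on which every algorithm using $S$ independent uniform documents and $Q$ queries has acceptance probabilities that differ by $o(1)$ as $N\to\infty$.*

An example shows the difficulty. The usual hard instance groups the documents into clusters of an unknown size $c$. An algorithm can measure one cluster with $O(c)$ queries. It can then count the clusters by waiting for two random documents to share one, which takes $O(\sqrt{N/c})$ draws. Clusters too large to measure do not obviously help. Their bulk must be hidden behind other documents, and these form smaller groups that can be counted in the same way. An algorithm with nearly $\sqrt N$ samples sees a great many such near-collisions, and we must make all of them uninformative.

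Consider a configuration of samples that would reveal $N$ if it were examined. We add a few *masks* to the corpus. A mask is a region whose typical samples look like this configuration, and it can be told apart from the real thing only by an expensive search. We add enough masks that the algorithm exhausts its budget on them. We also adjust their frequencies so that the configuration appears equally often in the small corpus and the large one.

Masks have revealing configurations of their own, which need further masks. The heart of the proof is a family of trees for which this process converges in a constant number of rounds.

#### 1.2.2 Matching algorithms

THEOREM 2. *Suppose a sampler returns independent documents of $D$, each document having probability at least $1/(\Lambda N)$, where $\Lambda$ is known and $N=|D|$. For $1\le S\le N$, there is an unbiased estimator of $N$ that is within a factor $1\pm\epsilon$ with probability at least $2/3$. It uses $S$ samples and an expected $O\big(\Lambda\epsilon^{-2}(1+N/(kS))\big)$ range queries.*

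Theorem 2 is a simple combination of known ideas. Together with Theorem 1, it shows that a perfect sampler gives no better worst-case exponent than one with constant $\Lambda$.

THEOREM 3. *For every corpus, without prior knowledge of $N$, one can with probability at least $2/3$ obtain a $(1\pm\epsilon)$-estimate of $N$ using*
$$\mathrm{poly}(m/\epsilon)\cdot N^{\frac12-\frac{\log N}{400m}}$$
*uniform documents and conjunctive queries.*

Hence, for constant $k$ and $\epsilon$, the optimal exponent of $S+Q$ on corpora with $m\le C\log N$ is below $1/2$ for every $C$, and tends to $1/2$ as $C$ grows.

### 1.3 Organization

Section 2 reviews earlier work. Section 3 introduces a game on trees and the tools for analyzing it. Section 4 constructs indistinguishable trees of different sizes, and Section 5 turns them into corpora. Section 6 gives the two algorithms and discusses the scope of the results. Section 7 concludes.

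## 2. RELATED WORK

Bharat and Broder [5] estimated relative sizes of search engines, and Broder et al. [6] estimated absolute sizes. Bar-Yossef and Gurevich [1, 2] developed near-uniform samplers and importance-sampling estimators. Dasgupta et al. [9] gave unbiased size estimators for databases behind top-$k$ forms. The cost of these methods depends on properties of the data, such as the variance of a pool.

Motwani, Panigrahy, and Xu [15] showed that a sum of $n$ weights can be estimated from about $n^{1/3}$ uniform and proportional samples. Beretta and Tětek [4] sharpened this. Beretta, Chakrabarty, and Seshadhri [3] obtained smaller exponents for graphs. Chakrabarty, LaPorte, and Seshadhri [7] proved nearly tight square-root bounds for counting hyperedges, measured in the number of vertices (our $m$). In these models exact weights or degrees are available, and there are no general Boolean queries. Their bounds do not imply ours.

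Stockmeyer [20] showed that hashing queries make approximate counting cheap, so some restriction on queries is necessary in Theorem 1. He also proved lower bounds for the tree-size problem of Knuth [14].

Ron and Tsur [17] are closest to our setting. They give nearly tight bounds for uniform samples alone and for interval emptiness queries alone. They also show that polylogarithmically many samples suffice if one can sample inside any chosen interval or subcube. Our model lies between these cases. We know of no earlier tight bound for it.

We borrow several ideas. Hiding a large set behind one of many similar locations is the method of [20, 17]. Matching the visible statistics of two distributions is standard in support-size lower bounds [16]. We also use the polarization identity and the switching lemma [12]. Theorem 2 uses random splitters [10] and crawling by range splitting [19]. The recursive masks, which match statistics against an algorithm that can pay to inspect its samples, are to our knowledge new.

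## 3. BASIC METHODS

**Notation.** In Sections 3 and 4, the integers $J\ge2$, $L\ge2$ and $H\ge1$ are fixed and $g$ is a large integer. Constants in $O(\cdot)$ depend only on $J,L,H$. Put
$$\ell_L=1,\qquad \ell_r=(H+2)(\ell_{r+1}+1)^L+1\quad(0\le r<L),\qquad \kappa_t=\max(1,g^{L-t-2}).$$

### 3.1 The tree game

A *marked tree* is a rooted tree with an unordered multiset of $J$ marked nodes. Given a law $P$ on marked trees, draw $M$ trees independently and give their nodes independent uniform names in $[0,1]$. The player is shown the marks of each tree and the paths from its root to them. It may then make $q$ *probes*. A probe selects a node already seen and reveals the names of its children.

Let $\mathrm{adv}(P,P')$ be the largest difference between a player's acceptance probabilities under $P$ and $P'$. It satisfies the triangle inequality, and it is at most $M$ times the total variation distance. Our goal is the following.

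THEOREM 4. *For all integers $K_1,K_2\in[g,g^H]$ there are laws $P_1,P_2$ on marked trees such that*

*(i) every tree of $P_i$ has depth $O(1)$ and exactly $n_i$ nodes, where $n_i=(1+O(1/g))K_ig^{L+1}$;*

*(ii) given the tree, the marks are independent uniform nodes;*

*(iii) $\mathrm{adv}(P_1,P_2)=O(qg^{3-L}+Mg^{-L})$ for all $M$ and $q$.*

We call the two cases *world 1* and *world 2*.

### 3.2 Boxes and plans

A *profile* is a sequence of integers $h_1,h_2,\ldots$ in $[1,\ell_0]$. Given a profile, a *$t$-box* is a random rooted tree with distinguished nodes called *tips*. To *hang* one box from another means to make its root a child of an independent uniform tip of the other.

A 0-box is a single node, which is its root and its only tip. A $t$-box consists of $g$ independent $(t-1)$-boxes. The first $h_t$ of them form the *handle*, in which each box hangs from the previous one. The other $g-h_t$ are *bristles*, and each hangs from the last box of the handle. The root is that of the first box. The tips are those of the bristles.

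Three facts follow by induction.

- **(B1)** A $t$-box has $g^t$ nodes, depth $O(1)$, and $\prod_{v\le t}(g-h_v)\ge g^t/2$ tips.
- **(B2)** For a uniform node of a $u$-box, the events "it lies in the handle of its $v$-box", $1\le v\le u$, are independent and have probability $O(1/g)$ each.
- **(B3)** If a node of a $u$-box lies in a bristle of its $v$-box for all $t<v\le u$, then the path from the root to it meets exactly $\prod_{t<v\le u}(h_v+1)$ of the $t$-boxes. This applies in particular to tips.

A *plan* consists of a profile and a rooted tree whose vertices have *levels* in $\{0,\ldots,L\}$, non-decreasing away from the root. It may carry $J$ marks. To *realize* it, replace each vertex of level $t$ by an independent $t$-box, hang each box from the box of its parent, and put each mark at an independent uniform node of its box. We speak of *vertices* of plans and *nodes* of their realizations.

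We can view a realization at any *scale* $t$ by cutting each box of level above $t$ into its $t$-boxes. The *coarse data at scale $t$* record the plan, which of the resulting boxes hangs from which, and which holds each mark. They define a *refined plan* with levels at most $t$. Its *skeleton* is the marked subplan consisting of

- all vertices of level less than $t$, together with their children, and
- the paths from the root to the marks.

Let $\sigma$ be a marked plan with levels at most $t$. A law *extends $\sigma$ at scale $t$* if it is a mixture of realizations of plans of the following kind: attach unmarked subtrees of level-$t$ vertices below the level-$t$ vertices of $\sigma$, giving each of these $O(g)$ new children.

LEMMA 5. *Suppose every vertex of a (possibly random) marked plan has $O(g)$ children. Condition on an event that is determined by the coarse data at scale $t$ and on which the skeleton is $\sigma$. Then the law of the realization extends $\sigma$ at scale $t$.*

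PROOF. The tips of a box of level above $t$ are the tips of a fixed collection of its $t$-boxes, and these have equally many tips. So a uniform tip is obtained by choosing one of these $t$-boxes and then, independently, a uniform tip in it. The same holds for uniform nodes. Hence, given the coarse data, the marked tree is a realization of the refined plan. Each vertex of the refined plan has $O(g)$ children. Each vertex outside the skeleton has level $t$, and so does its parent. □

### 3.3 Hiding

Finding what hangs from a $t$-box takes about $g^{t-1}$ probes. If only a small fraction of the trees with a given skeleton are worth examining, the cost grows in proportion.

LEMMA 6. *Let $W$ be a nonnegative measure, let $a_j\ge0$ and $b_j>0$, and suppose that*
$$P=W+\sum_j(a_jV_j+b_jU_j),\qquad P'=W+\sum_j(a_jV_j+b_jU'_j)$$
*are probability laws. Suppose that $V_j,U_j,U'_j$ all extend the same plan $\sigma_j$ at scale $t_j$. Then*
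$$\mathrm{adv}(P,P')=O\Big(q\max_j\frac{b_j}{a_j+b_j}\,g^{1-t_j}\Big).$$

PROOF. We couple the two games tree by tree. First choose the class of the tree: class $j$ has probability $a_j+b_j$, and the remaining probability goes to $W$. A tree of class $W$ is the same in both games.

For class $j$, realize $\sigma_j$. In the box of each vertex of level $t_j$, choose $cg$ independent uniform tips, called *sockets*, where $cg$ bounds the number of new children. Independently, call the tree *special* with probability $\delta_j=b_j/(a_j+b_j)$. Now draw the attached subtrees and connect them at the sockets, using as many sockets as needed. A tree that is not special uses the same draw from $V_j$ in both games. A special tree uses $U_j$ in one game and $U'_j$ in the other.

A tree is *opened* when one of its sockets is first probed. The two games agree until a special tree is opened. We bound the probability of this in the first game, conditionally on all the classes.

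Fix a tree of class $j$ and write $t=t_j$. Until it is opened, the play does not depend on whether it is special. So it is both special and opened with probability $\delta_j\Pr[\text{opened}]$.

Let $X$ count the probes into this tree up to and including its opening, if any. While it is unopened and has received fewer than $g^t/4$ probes, each socket is conditionally uniform among the unprobed tips of its box. There are at least $g^t/4$ of these, so the next probe opens the tree with probability at most $4cg^{1-t}$. Also, $\Pr[X\ge g^t/4]\le4g^{-t}E[X]$. Hence
$$\Pr[\text{opened}]=O(g^{1-t})\,E[X].$$
The variables $X$ sum to at most $q$ over all trees, and the lemma follows. □

## 4. INDISTINGUISHABLE TREES

### 4.1 Designs

A *crown* of world $i$ is a fixed tree of level-$L$ vertices with $\lceil K_i/g^{H-j}\rceil$ vertices at depth $j$, for $0\le j\le H$. Every vertex of depth less than $H$ has between 1 and $g$ children. The crown has $K_i$ leaves and $O(K_i/g)$ other vertices.

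A *frame* is an unmarked plan with $O(g)$ vertices, depth $O(1)$, and exactly $g^{L+1}$ nodes in its realization. Some of its level-$L$ vertices are called *hubs*.

A frame and a nonempty set $Y$ of hubs define a *design* in each world, as follows. Attach $g$ crowns of that world, each below an independent uniform hub in $Y$. Realize this plan, and mark $J$ independent uniform nodes. All designs of world $i$ have the same number $n_i$ of nodes. Thus any mixture of them satisfies parts (i) and (ii) of Theorem 4.

An outcome is *regular* if the marks lie in leaf boxes of $J$ different crowns. This has probability $1-O(1/g)$. Let $R_i(Y)$ be the law of the design conditioned on a regular outcome.

For $\alpha\in Y^J$, form a marked plan $\sigma_\alpha$ by adding $J$ paths to the frame. Each path has $H+1$ vertices of level $L$. The $j$th is attached below hub $\alpha_j$ and is marked at its end. Let $I_\alpha$ be the law of the realization of $\sigma_\alpha$, and put
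$$I(Y)=|Y|^{-J}\sum_{\alpha\in Y^J}I_\alpha .$$
These laws do not depend on the world. In a regular outcome the hubs above the marks are independent and uniform in $Y$. Therefore
$$R_i(Y)=|Y|^{-J}\sum_{\alpha\in Y^J}R_{i,\alpha},\quad\text{where }R_{i,\alpha}\text{ extends }\sigma_\alpha\text{ at scale }L. \tag{1}$$
By Lemma 6, regular outcomes are expensive to tell apart. The rest of the section deals with the irregular ones.

### 4.2 Irregular outcomes

A *pattern of scale $t<L$ and rank $r$* is a marked plan with levels at most $t$ and profile $h_1,\ldots,h_t$ that satisfies three conditions.

- **(P1)** It is its own skeleton at scale $t$. It has $O(g)$ vertices and depth $O(1)$, and its number of nodes is divisible by $g^t$.
- **(P2)** Its profile entries are at least $\ell_r$.
- **(P3)** The path to each mark ends with $\ell_r$ vertices of level $t$ that lie on the path to no other mark.

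Condition (P3) leaves room in which to build a mask. We write $t(\sigma)$ for the scale of a pattern $\sigma$, and "extends $\sigma$" will mean at that scale. Below, frames produce patterns and patterns produce frames. This is repeated only $L$ times, so all implicit constants stay bounded.

LEMMA 7. *Consider a design whose profile entries are at least $\ell_r$. Its law, restricted to irregular outcomes, can be written as a finite sum $\sum_\sigma\pi_\sigma U_\sigma+Z$. Here each $\sigma$ is a pattern of rank $r$, each $U_\sigma$ extends $\sigma$, the nonnegative measure $Z$ has mass $O(g^{-L})$, and*
$$\sum_\sigma\kappa_{t(\sigma)}\pi_\sigma=O(1/g).$$

PROOF. For $1\le u\le L$, let $F_u$ be the event that some mark lies in no $u$-box, or lies in a $u$-box that meets the path to another mark. The plan vertices of level below $u$ hold $O(g^u)$ nodes in total, and a path meets $O(1)$ of the $u$-boxes. Hence
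$$\Pr[F_u]=O(g^u/n_i)=O(g^{u-L-1}).$$
Let $F_{L+1}$ be the sure event, which obeys the same bound.

Let $E_u$ be the event that $F_u$ fails and every mark lies in a bristle of its $u$-box. We claim that for $1\le v\le L$,
$$\Pr[\text{none of }E_v,\ldots,E_L\text{ holds}]=O(g^{v-L-1}). \tag{2}$$
On this event, let $u\ge v$ be least such that $F_u$ holds. The case $u=v$ is covered by the bound on $F_v$. If $u>v$, all marks lie in $(u-1)$-boxes, and for each $w\in[v,u)$ some mark lies in the handle of its $w$-box. The coarse data at scale $u-1$ determine $F_u$, and they leave the marks independent and uniform in their $(u-1)$-boxes. By (B2), this case has probability $O(g^{u-L-1})\cdot O(g^{-(u-v)})$. Summing over $u$ proves (2).

Put into $Z$ the irregular outcomes for which no $E_u$ holds. By (2) their mass is $O(g^{-L})$. For every other irregular outcome, let $t$ be largest such that $E_{t+1}$ holds, and let $\sigma$ be the skeleton at scale $t$. Group the outcomes by $t$ and $\sigma$. Each group is determined by the coarse data at scale $t$, so Lemma 5 shows that its conditional law extends $\sigma$.

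Next we check that $\sigma$ is a pattern of rank $r$. The vertices of level below $t$ belong to the frame, as do their children in the plan, and the paths to the marks have bounded length. So $\sigma$ has $O(g)$ vertices and depth $O(1)$. It omits only $t$-boxes, and $g^t$ divides $n_i$. This gives (P1). Condition (P2) is inherited. By $E_{t+1}$, the path to each mark ends by crossing a whole handle and entering a bristle, inside a $(t+1)$-box that no other path meets. Since $h_{t+1}\ge\ell_r$, this gives (P3).

Finally, scale $t\le L-2$ has probability $O(g^{t+1-L})$ by (2), and $\kappa_t=g^{L-t-2}$. Scale $L-1$ has probability $O(1/g)$, because the outcome is irregular, and $\kappa_{L-1}=1$. □

### 4.3 Masks

Consider a frame with hubs $1,\ldots,J$, and write $I_*=I_{(1,\ldots,J)}$. Marks are unordered, so $I_\alpha=I_*$ for every permutation $\alpha$. Inclusion–exclusion over the image of $\alpha$ cancels every $\alpha$ that is not a permutation. This gives the polarization identity
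$$I_*=\sum_{\emptyset\ne Y\subseteq[J]}c_Y\,I(Y),\qquad c_Y=\frac{(-1)^{J-|Y|}|Y|^J}{J!}. \tag{3}$$
We also have $I([J])\ge J^{-J}I_*$ as measures. We now show that any pattern can be made the typical skeleton of $I_*$.

LEMMA 8. *For every pattern $\sigma$ of scale $t$ and rank $r<L$ there is a frame, the mask of $\sigma$, with $J$ hubs and profile entries at least $\ell_{r+1}$, for which*
$$I_*=\theta V_\sigma+\sum_{\sigma'}\theta_{\sigma'}U_{\sigma'}.$$
*This is a finite convex combination with $\theta=1-O(1/g)$. The law $V_\sigma$ extends $\sigma$. Each $\sigma'$ is a pattern of scale $t$ and rank $r+1$, and $U_{\sigma'}$ extends it.*

PROOF. Complete the profile of $\sigma$ by setting $h_{t+1}=\cdots=h_L=\ell_{r+1}$. Let $e=(\ell_{r+1}+1)^{L-t}$, so that $(H+2)e<\ell_r$.

Remove the marks, and delete the last $(H+2)e$ vertices of each path to a mark. By (P1) and (P3), nothing else is attached to these vertices, and the shortened paths end in $J$ distinct leaves of level $t$. Attach one hub below each of these leaves.

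The number of nodes is now $O(g^L)$ and is divisible by $g^t$. Write its difference from $g^{L+1}$ in base $g$. Make up this difference with fewer than $g$ vertices of each level $t,\ldots,L$, all attached to the parent of the first hub. The result is a frame.

Now take the skeleton of $I_*$ at scale $t$. Everything we added has level at least $t$ and is attached below vertices of level $t$. So the skeleton is the shortened $\sigma$, with each of its $J$ paths continued to a mark. Each continuation crosses $H+1$ boxes of level $L$ from root to tip, and ends inside one more.

By (B2), with probability $1-O(1/g)$ every mark lies in a bristle at each of the levels $t+1,\ldots,L$. By (B3), each continuation then has exactly $(H+2)e$ vertices, and the skeleton is $\sigma$. In all other cases the continuations are still disjoint and have at least $e>\ell_{r+1}$ vertices each, so the skeleton is a pattern of rank $r+1$. Lemma 5 gives the decomposition. □

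### 4.4 Balancing the two worlds

PROOF OF THEOREM 4. We build finite measures $\mu_1,\mu_2$ as nonnegative combinations of designs. To *add a design with weight $w$* to world $i$ means to add its law to $\mu_i$, scaled so that the regular part is $wR_i(Y)$. Let $\bar\mu_i$ be $\mu_i$ with every such $R_i(Y)$ replaced by the corresponding $I(Y)$.

We keep a list of *items*. An item is a summand $\beta U$ of $\bar\mu_1$ or $\bar\mu_2$, where $U$ extends a specified pattern of a specified rank. Whenever we add a design, Lemma 7 splits its irregular part into new items and a remainder.

*Start.* Take the frame with $g$ vertices of level $L$, consisting of a root, which is the only hub, and its $g-1$ children. Let all profile entries equal $\ell_0$. Add its design to both worlds with weight 1. This creates items of rank 0.

*Rounds.* For $r=0,\ldots,L-1$, *settle* every item of rank $r$ as follows. Let the item be $\beta U$, with pattern $\sigma$ of scale $t$. Take the mask of $\sigma$, and let $x=\beta/\theta$. For each nonempty $Y\subseteq[J]$, add the design given by the mask and $Y$ with weight
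$$w_Y=\kappa_t\beta+x\max(-c_Y,0)$$
to the item's own world, and with weight $w_Y+xc_Y$ to the other world. All these weights are positive and are $O(\kappa_t\beta)$.

Apart from irregular parts, this step adds the same measure $\sum_Yw_YI(Y)$ to $\bar\mu_1$ and $\bar\mu_2$. That common measure satisfies
$$\sum_Yw_YI(Y)\ \ge\ \kappa_t\beta J^{-J}I_*\ \ge\ aV_\sigma,\qquad a=\tfrac12J^{-J}\kappa_t\beta. \tag{4}$$
By (3) and Lemma 8, the other world also receives
$$xI_*=\beta V_\sigma+x\sum_{\sigma'}\theta_{\sigma'}U_{\sigma'}.$$
We pair the term $\beta V_\sigma$ with the item $\beta U$. The other terms become items of rank $r+1$. The items created by the newly added designs also have rank $r+1$.

*Convergence.* Let $\Phi_r$ be the sum of $\kappa_t\beta$ over all items of rank $r$. Lemma 7 gives $\Phi_0=O(1/g)$. Settling an item adds designs of total weight $O(\kappa_t\beta)$, and by Lemma 7 their items contribute $O(\kappa_t\beta/g)$ to $\Phi_{r+1}$. The terms $x\theta_{\sigma'}U_{\sigma'}$ have scale $t$ and total mass $O(\beta/g)$, so they contribute $O(\kappa_t\beta/g)$ as well. Hence
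$$\Phi_{r+1}=O(\Phi_r/g).$$
It follows that the designs have total weight $O(1)$, and so their remainders have total mass $O(g^{-L})$. The items of rank $L$ are left unsettled, and their mass is at most $\Phi_L=O(g^{-L})$.

*Indistinguishability.* Collecting terms and using (4), we get
$$\bar\mu_i=W+\sum_{\text{settled items}}\big(aV_\sigma+\beta U^{(i)}\big)+Z_i. \tag{5}$$
Here $W\ge0$ is the same in both worlds and has mass at least 1. The law $U^{(i)}$ is $U$ in the item's own world and $V_\sigma$ in the other. The measure $Z_i\ge0$ has mass $O(g^{-L})$.

Let $P_i$, $\bar P_i$ and $\hat P_i$ be the normalizations of $\mu_i$, $\bar\mu_i$ and $\bar\mu_i-Z_i$. We compare them in three steps.

1. By (1) and Lemma 6, applied at scale $L$ with all $a_j=0$, we have $\mathrm{adv}(P_i,\bar P_i)=O(qg^{1-L})$.
2. The total variation distance between $\bar P_i$ and $\hat P_i$ is $O(g^{-L})$, so $\mathrm{adv}(\bar P_i,\hat P_i)=O(Mg^{-L})$.
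3. By (5), the two measures $\bar\mu_i-Z_i$ have equal mass, and Lemma 6 applies with $\beta/(a+\beta)=O(1/\kappa_t)$. Thus
$$\mathrm{adv}(\hat P_1,\hat P_2)=O\big(q\max_t g^{1-t}/\kappa_t\big)=O(qg^{3-L}).$$

The triangle inequality gives (iii). Since $P_i$ is a mixture of designs, (i) and (ii) hold too. □

## 5. FROM TREES TO CORPORA

A Boolean query can address many parts of a corpus at once, so it appears stronger than a probe. We now place a forest in $\{0,1\}^m$ in such a way that each returned document is worth only $O(g)$ probes.

### 5.1 Queries on random subcubes

A *$p$-restriction* of a subcube keeps each free coordinate free with probability $p$, and otherwise fixes it to a uniform bit, independently across coordinates. Call a query *thick* on a subcube if it accepts either none of its points or at least a $1/g$ fraction of them.

We use the following form of Håstad's switching lemma [12], known as the criticality bound [18, 11]. For each $d$ there is a constant $c_d$ such that, after a $p$-restriction, a depth-$d$ formula with at most $Z\ge2$ gates has decision-tree depth at least $s$ with probability at most $(p\,c_d\log^dZ)^s$.

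LEMMA 9. *Let $\lambda=2$ in case (a) of Theorem 1 and $\lambda=c_d(B\log N)^d$ in case (b), and let $p\lambda\le1$. A fixed query fails to be thick on a $p$-restriction of a fixed subcube with probability at most $(p\lambda)^{\log g}$.*

PROOF. A nonzero function with a decision tree of depth at most $\log g$ accepts at least a $1/g$ fraction of its inputs. This proves case (b).

In case (a), the query is either zero on the subcube or a conjunction of $w$ literals on distinct free coordinates. Let $X$ count the literals that stay free. Thickness fails only if no literal is falsified and $X>\log g$. With $z=1/(2p)\ge1$,
$$E\big[z^X\,\mathbf 1\{\text{no literal falsified}\}\big]=\Big(pz+\frac{1-p}2\Big)^w\le1.$$
Markov's inequality completes the proof. □

### 5.2 Proof of Theorem 1

*Parameters.* Put
$$T=N^{1-\eta}/S,\qquad g=\lfloor N^{\eta/12}\rfloor,\qquad J=\lceil13/\eta\rceil,\qquad H=\lceil13B/\eta\rceil.$$
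Then $T\ge S+kQ$ and $T^2\ge N^{1-\eta}$. Let $L$ be least with $g^L\ge g^6T$. It is bounded in terms of $\eta$. Apply Theorem 4 with $K_1=g$ and $K_2=\lceil gN'/N\rceil$, and set
$$M=\lfloor N/n_1\rfloor,\qquad q=\lceil g^2T\rceil.$$

For large $N$ we have $g^8T\le n_1\le2g^9T$. Hence $M\ge gS$, and the two forests have $(1+o(1))N$ and $(1+o(1))N'$ nodes. Moreover,
$$qg^{3-L}=O(1/g),\qquad Mg^{-L}\le\frac{N}{g^{14}T^2}\le\frac{N^\eta}{g^{14}}=o(1).$$
So $\mathrm{adv}(P_1,P_2)=o(1)$.

*The corpus.* Choose $p$ with $p\lambda=2^{-13(B+2)/\eta}$. The probability in Lemma 9 is then at most $N^{-B-2}$. Give each node $v$ a subcube $C_v$, which is an independent $p$-restriction of its parent's subcube, or of the whole cube if $v$ is a root. Let $x_v$ be an independent uniform point of $C_v$. The corpus consists of the documents $x_v$. They are ranked in preorder, with roots and siblings ordered by name.

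Let $\Delta=O(1)$ bound the depth of the trees. For $u\ne v$, each coordinate is free in $C_u$ with probability at least $p^{\Delta+1}$, and in that case $x_u$ and $x_v$ differ there with probability $1/2$. Coordinates are independent, so
$$\Pr[x_u=x_v]\le(1-p^{\Delta+1}/2)^m.$$
In case (a), $p$ is a constant. In case (b), $1/p=O(\log^dN)$. For large enough $C$, a union bound shows that all documents are distinct with probability $1-o(1)$. The distributions of the theorem are obtained by conditioning on this event. That changes probabilities by $o(1)$, so we ignore it below.

*Simulating random documents.* Given an algorithm, we construct a player for the tree game. The player generates the subcubes and documents itself, when it first needs them.

It draws all $S$ random documents in advance. For each one, it picks a uniform tree and uses the next unused mark of that tree, taking the marks in random order. All trees have equal size, so this gives independent uniform documents unless some tree runs out of marks. That has probability at most
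$$M(S/M)^{J+1}\le Ng^{-J-1}=o(1).$$
The player probes every node on the paths to the used marks. This takes at most $(\Delta+1)S$ probes.

*Simulating queries.* To answer a query $f$, the player traverses the forest in preorder. If $f$ is zero on $C_v$, it skips the subtree of $v$, which contains no match. Otherwise it probes $v$, unless it has done so before, tests $x_v$, and goes on to the children. It stops after $k+1$ matches. This yields the engine's answer.

Call the probes made during traversals *fresh*. We claim that, with probability $1-o(1)$, at every fresh probe of a node $v$ the current query is thick on $C_v$.

To see this, fix the forest, the used marks and the algorithm's coins. Let $v$ be a node on no path to a used mark, and fix all subcubes and documents outside the subtree of $v$. Consider the run in which this subtree is deleted. Its queries, at most $Q$ in number, do not depend on $C_v$. The real run asks the same queries up to and including the one during which $v$ is probed, because earlier traversals either skip $v$ or do not reach it. By Lemma 9, the claim fails at $v$ with probability at most $QN^{-B-2}$. There are $O(N^B)$ nodes and $Q\le N$, so the claim follows.

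At a fresh probe, $x_v$ has not yet been generated. If the query is thick on $C_v$, then $x_v$ matches with conditional probability at least $1/g$. The traversals find at most $(k+1)Q\le2T$ matches in total. So the expected number of fresh probes with a thick query is at most $2gT$.

By Markov's inequality, the whole simulation uses at most $q$ probes with probability $1-o(1)$. The player halts if the simulation fails, and otherwise gives the algorithm's answer. Therefore the algorithm's acceptance probabilities differ by at most $\mathrm{adv}(P_1,P_2)+o(1)=o(1)$. □

### 5.3 Backtrack trees

COROLLARY 10. *For every $\eta\in(0,1/2)$ there is a $C$ such that, for large $N$, the following holds for binary trees of depth at most $C\log N$ with $\Theta(N)$ leaves. No algorithm estimates the number of leaves within 10%, with probability $2/3$, from $N^{1/2-\eta}$ uniform leaves and $N^{1/2-\eta}$ tests of whether a given binary string is a node of the tree.*

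PROOF. Use the trie of the corpora in Theorem 1(a), with $k=2$ and $N'=2N$. A uniform leaf is a uniform document, and each test is one conjunctive query. □

## 6. ALGORITHMS WITH LEARNED POOLS

Both algorithms use the pool estimator of [6]. In each, the pool is built from the random documents.

### 6.1 Corpus size via a biased sampler

PROOF OF THEOREM 2. Sort the samples as $y_1\le\cdots\le y_S$, and put $y_0=-\infty$ and $y_{S+1}=\infty$. The pool consists of the $S+1$ ranges $(y_i,y_{i+1}]$, some of which may be empty. Let $z_i$ be the number of documents in range $i$. A trial picks $i$ uniformly, lists that range, and outputs $X=(S+1)z_i$. Whatever the samples are, $X$ has mean $N$.

Two documents that are $r$ places apart in sorted order share a range only if $r$ specified documents were never sampled. This has probability at most $e^{-rS/(\Lambda N)}$. Hence
$$E[X^2]=(S+1)\,E\sum_iz_i^2\le(S+1)\Big(N+\frac{2\Lambda N^2}{S}\Big)\le6\Lambda N^2.$$
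Given the pool, the trials are independent with mean $N$. By Chebyshev's inequality, the average of $\lceil18\Lambda/\epsilon^2\rceil$ trials has the required accuracy.

To list a range, query it. If there are more than $k$ matches, split the range at the median of the returned documents and recurse. Each part keeps at least $\lfloor k/2\rfloor$ documents, so this takes $O(1+z_i/k)$ queries. The mean of $z_i$ is $N/(S+1)$, which gives the stated cost. □

### 6.2 Small vocabularies

We may assume that $N$ is large. For a document $x$, let $n_j(x)$ be the number of documents that share its first $j$ bits. Given $n$, and with $x$ uniform in $D$, define
$$p_j=E\min(1,n_j(x)/n),\qquad \phi_j(s)=\Pr[s\le n_j(x)<2s].$$
Put $w=\lfloor(\log N)/8\rfloor$ and $\Gamma=2^{w^2/(2m)}/(700m)$. The next lemma says, in effect, that a small vocabulary has no room for many rounds of masks.

LEMMA 11. *If $\Gamma\ge2$ and $\sqrt N/64\le n\le N$, then $\phi_j(s)\ge\Gamma(p_j+1/s)$ for some $j\le m$ and some power of two $s$.*

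PROOF. Suppose not. Summing over the at most $m$ powers of two in $[2^{2w},N]$ gives, for every $j$,
$$\Pr[n_j\ge2^{2w}]\le m\Gamma(p_j+2^{-w}).$$
Let $j'=\min(j+w,m)$. A prefix of length $j$ has at most $2^w$ extensions of length $j'$. If it holds at least $2^{3w+1}$ documents, then at least half of them lie in extensions that hold at least $2^{2w}$. Therefore
$$p_j\le\frac{2^{3w+1}}n+2\Pr[n_{j'}\ge2^{2w}]\le128\cdot2^{-w}+2m\Gamma(p_{j'}+2^{-w}).$$
It follows that $p_j+2^{-w}\le70m\Gamma\,(p_{j'}+2^{-w})$. We have $p_0=1$ and $p_m\le8\cdot2^{-w}$. Iterating $\lceil m/w\rceil\le2m/w$ times gives $2^w\le(630m\Gamma)^{2m/w}$, which contradicts the choice of $\Gamma$. □

PROOF OF THEOREM 3. We use the stopping rule of Dagum et al. [8]. Given independent copies of a $[0,1]$-valued variable with mean $\mu>0$, it returns a $(1\pm\epsilon)$-estimate of $\mu$ with probability at least $1-\delta$, after an expected $O(\epsilon^{-2}\log(1/\delta)/\mu)$ trials. If $\mu=0$ it never stops.

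For parameters $T,j,s$, call a prefix of length $j$ *medium* if its number of documents lies in $[s,2s)$. Consider the following procedure.

1. Draw $T$ documents, and let $A$ be the set of their prefixes of length $j$. Let $D'$ be the set of documents whose prefix is medium and belongs to $A$.
2. Estimate $|D'|$ by the stopping rule. A trial picks a uniform prefix in $A$. It returns the number of documents with that prefix divided by $2s$ if the prefix is medium, and 0 otherwise.
3. Estimate $|D'|/N$ by the stopping rule, testing fresh uniform documents for membership in $D'$.
4. Output the ratio of the two estimates.

A prefix with $z\ge1$ documents can be counted, or found to have at least $2s$, with $O(\min(z,s))$ conjunctive queries. To do so, split each overflowing query on a coordinate where two returned documents differ. Both parts are nonempty, so we can stop after $2s$ splits. In step 3 this is done only when the prefix belongs to $A$.

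Run $O(m^3)$ copies of the procedure in round-robin order, one for each $j\le m$ and each pair of powers of two $T,s\le2^{m+6}$. Return the first output. Use accuracy $\epsilon/3$ and $\delta=\Theta(m^{-3})$, so that with probability at least $0.9$ no copy ever gives a wrong answer. It remains to show that some copy is fast. Write $R=\epsilon^{-2}\log(2m)$.

Fix a copy, put $n=N/T$ and $\phi=\phi_j(s)$, and suppose that $s\le n$ and $\phi T\ge1000$. There are at least $\phi N/(2s)$ medium prefixes, and each belongs to $A$ with probability at least $s/(2n)$. These events are pairwise negatively correlated. By Chebyshev's inequality, $A$ contains at least $\phi T/8$ medium prefixes with probability at least $0.98$.

The expected cost of testing every prefix in $A$ once is $O(T\,E\min(n_j,s))=O(Np_j)$. The probability that a fresh document has its prefix in $A$ has expectation at most $p_j$. By Markov's inequality and Wald's identity, with probability at least $0.9$ the copy finishes at cost
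$$T+O(R)\Big(\frac{Np_j}{\phi T}+\frac{N(1+sp_j)}{s\,\phi T}\Big)=T+O\Big(Rn\,\frac{p_j+1/s}{\phi}\Big). \tag{6}$$

If $\Gamma\ge2$, let $T$ be the least power of two that is at least $32\sqrt{N/\Gamma}$, and take $j,s$ from Lemma 11. Since $\phi\min(1,s/n)\le p_j\le\phi/\Gamma$, we have $s\le n$. Also $\phi T\ge\Gamma T/s\ge\Gamma T^2/N\ge1000$. So (6) applies and is $O(R\sqrt{N/\Gamma})$. If $\Gamma<2$, the copy with $j=m$, $s=1$ and $T=\Theta(\sqrt N)$ has $\phi=1$ and meets the same bound.

The total cost is $O(m^3R\sqrt{N/\Gamma})$. Since $w^2/(4m)\ge(\log N)^2/(400m)$ for large $N$, the theorem follows. □

### 6.3 Discussion and caveats

1. Theorem 1 is a worst-case statement. Its corpora contain nested families of very similar documents, ranked adversarially. It does not contradict the experiments of [6], or guarantees that assume good or uncorrelated pools.

2. The constant $C$ in Theorem 1 grows very quickly as $\eta\to0$. The theorem identifies the exponent and gives no useful numerical bound for a present-day engine.

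3. The interface matters. Reliable hit counts, hashing queries [20], or uniform samples from the results of any chosen query [17] each make the problem easy.

4. Theorem 2 requires that the sampler can reach every document. With only conjunctive queries, its cost grows by a factor $O(m)$. We do not claim that its dependence on $\Lambda$ or $\epsilon$ is optimal.

## 7. CONCLUSIONS

For bounded-depth Boolean queries without hit counts, we determined the worst-case trade-off between random documents and queries: $S(S+kQ)$ must be essentially $N$. Polynomially below this threshold, corpora whose sizes differ by any fixed power are indistinguishable. At the threshold $SkQ\approx N$, a sampler with constant bias is enough.

The main quantitative question left open is how quickly the optimal exponent approaches $1/2$ as $m/\log N$ grows. The recursive masks may also be useful for other problems in which an algorithm draws random examples and then pays to explore around them.
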